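\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ha}{\widehat{\alpha}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{The VMiPG method with degenerating metrics:\\ an exact convergence criterion for each KL exponent}
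\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the line-search based variable metric inexact proximal gradient (VMiPG) method for the sum of a function with locally Lipschitz gradient and a convex function. Zhang, Pan and Liu obtained convergence rates for its iterates under a Kurdyka--{\L}ojasiewicz (KL) exponent $\theta\in[1/2,1)$, with the eigenvalues of all metrics in a fixed compact subset of $(0,\infty)$. We remove both the lower and the upper bound. Given $\theta$ and arbitrary eigenvalue bounds $0<m_k\le M_k$ with $M_k\ge1$, we find an explicit condition that is necessary and sufficient for all bounded runs to converge to stationary points, and we give a rate. For eigenvalues in $[k^{-a},k^{b}]$ the condition is $a+b<2(1-\theta)$, and the rate is optimal. We also determine exactly which bounds preserve R-linear convergence when $\theta=1/2$. Necessity is proved with exact subproblem solutions on a smooth convex function of four variables. On composite problems, the threshold $a<2(1-\theta)$ persists for the inexact method with the scalar metrics $k^{-a}\I$, whose condition number is one.
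\end{abstract}

\section{Introduction}

Let $\X$ be a finite dimensional Euclidean space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the composite problem
\begin{equation}\label{prob}
 \min_{x\in\X}F(x):=f(x)+g(x),
\end{equation}
with $F=\infty$ outside $\dom g$, under the following standing assumption.

\begin{assumption}\label{ass}
\begin{description}
\item[(i)] $g:\X\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc) and convex;
\item[(ii)] $f$ has a locally Lipschitz gradient on an open set containing $\cl(\dom g)$.
\end{description}
\end{assumption}

\subsection{Related work}

Write $\ell_x(y):=f(x)+\langle\nabla f(x),y-x\rangle+g(y)$. At the iterate $x^k$, a variable metric inexact proximal gradient (VMiPG) method picks a positive definite operator $\G_k$, computes
\begin{equation}\label{sub}
 y^k\approx\overline{x}^k:=\mathop{\arg\min}_{y\in\X}\Theta_k(y),\qquad
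 \Theta_k(y):=\ell_{x^k}(y)+\tfrac12\|y-x^k\|_{\G_k}^2,
\end{equation}
and searches along $d^k:=y^k-x^k$. The usual hypothesis on the metrics is
\begin{equation}\label{unif}
 \underline{\mu}\I\preceq\G_k\preceq\overline{\mu}\I\quad\text{for all $k$, with fixed }0<\underline{\mu}\le\overline{\mu}.
\end{equation}
Under \eqref{unif}, Bonettini et al.\ developed such methods in \cite{B16} and studied the convergence of their iterates through the Kurdyka--{\L}ojasiewicz (KL) property in \cite{B17,B20,B21}. Lee and Wright \cite{LW} gave complexity bounds.

Our starting point is the work of Zhang, Pan and Liu \cite{ZPL}. They assume \eqref{unif}, bounded iterates, $f\in C^2$, and continuity of $g$ on its domain. Their Theorem~1 gives convergence to a stationary point $\overline{x}$ when a potential $\Phi_\gamma$ built from the forward-backward envelope is a KL function. Their Theorem~2 adds that, if $\Phi_\gamma$ has exponent $\theta$, the convergence is R-linear for $\theta=1/2$, and $\|x^k-\overline{x}\|=O(k^{-(1-\theta)/(2\theta-1)})$ for $\theta\in(1/2,1)$.

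Other KL analyses relax the assumptions on $f$ and $g$. Jia, Kanzow and Mehlitz \cite{JKM} and vom Dahl, De Marchi and Kanzow \cite{DMK} treat locally Lipschitz gradients and nonconvex $g$, with safeguarded step-sizes and bounded Hessian approximations, respectively. Unbounded Hessian approximations are allowed in \cite{LO,DHO}, where the results concern a stationarity measure.

Two results on the iterates outside \eqref{unif} are closest to ours. Let $m_k$ and $M_k$ bound the spectrum of $\G_k$ from below and above. Frankel, Garrigos and Peypouquet \cite{FGP} treat a forward-backward method without line-search, with $g$ possibly nonconvex. They require that $\inf_km_k$ exceed the Lipschitz constant of $\nabla f$, that $\sum_k1/M_k=\infty$, and that $\sup_kM_k/m_{k+1}<\infty$. For $g=0$, the theorem of Absil, Mahony and Andrews \cite{AMA} applies to Armijo steps under an angle condition, and so to metrics of any size with bounded condition numbers. Neither result covers a spectrum that spreads toward both $0$ and $\infty$. Nor do they cover a positive semidefinite Hessian model regularized by $m_k\I$ with $m_k\to0$. The latter case is natural, since the experiments in \cite[Section 5.3]{ZPL} show that less regularization tends to save outer iterations.

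\subsection{Our contribution}

We replace \eqref{unif} by
\begin{equation}\label{env}
 m_k\I\preceq\G_k\preceq M_k\I,\qquad\text{where }0<m_k\le M_k\text{ and }M_k\ge1.
\end{equation}
Every sequence of positive definite metrics satisfies \eqref{env} for suitable $m_k$ and $M_k$. Put
\[
 s_k:=\frac{\min\{1,m_k\}}{M_k}\in(0,1],\qquad S_k:=\sum_{j<k}s_j .
\]
When $S_k\to\infty$, define for $t\ge1$ the positive nondecreasing function
\begin{equation}\label{Tdef}
 T(t):=\max\Big\{\sum_{k:\,S_k\le t}\frac{\xi_k}{m_k}\ \Big|\ 0\le\xi_k\le1,\ \sum_{k:\,S_k\le t}\frac{\xi_k}{M_k}\le t\Big\}.
\end{equation}
This is a finite fractional knapsack problem, solved by taking the indices in order of decreasing $M_k/m_k$. Its variables stand for the step-sizes. Once $m_k$ is small, the line-search can return anything between a multiple of $m_k$ and $1$. Short steps delay the decrease of $F$, long steps allow large displacements, and $T$ records the worst mixture of the two.

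For $\theta>1/2$ let $\nu:=1/(4\theta-2)$, so that $\nu>1/2$. Our criterion is
\begin{equation}\label{C}
 S_k\to\infty\quad\text{and}\quad
 \begin{cases}
 \log T(t)=o(t)\ \text{ as }t\to\infty&\text{if }\theta=1/2,\\[1mm]
 \displaystyle\int_1^\infty\sqrt{T(t)}\,t^{-1-\nu}\,dt<\infty&\text{if }\theta\in(1/2,1).
 \end{cases}
 \tag{C$_\theta$}
\end{equation}
The results are the following.
\begin{itemize}
\item[(1)] If $F$ is a KL function of exponent $\theta$ and \eqref{C} holds, every bounded run has finite length and converges to a stationary point at an explicit rate (Theorem~\ref{suff}). The same theorem has a version for general KL functions. Theorems~1 and~2 of \cite{ZPL} follow from the special case \eqref{unif}.
\item[(2)] Condition \eqref{C} is necessary (Theorem~\ref{exact}). No monotonicity or regularity of $m_k$ and $M_k$ is assumed. The main step is a convex example on which backtracking can be made to follow, up to constants in a cumulative sense, any prescribed pattern of step-sizes.
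\item[(3)] For $m_k=(k+1)^{-a}$ and $M_k=(k+1)^b$ the criterion is $a+b<2(1-\theta)$, and our rate is attained (Corollary~\ref{power}). The R-linear rate of \cite{ZPL} survives exactly when $\liminf_kS_k/k>0$ and $\liminf_km_k^{1/k}\ge1$ (Corollary~\ref{linear}). In contrast with the case $g=0$, a bounded condition number does not ensure convergence (Corollary~\ref{scalar}).
\end{itemize}

\noindent{\bf Notation.} Indices start at $0$, $\I$ is the identity, and $\|x\|_\G^2:=\langle x,\G x\rangle$. The letters $c$ and $C$ denote positive constants that do not depend on the running indices and may change from line to line. We write $\asymp$ for two-sided bounds with such constants.

\section{Preliminaries}

On $\dom g$ we have $\partial F=\nabla f+\partial g$, and $x$ is stationary if $0\in\partial F(x)$. The gradient $\nabla f$ is Lipschitz on every compact convex subset of $\cl(\dom g)$. Hence each bounded subset of $\dom g$ admits an $L>0$ such that, for all $x,y$ in it,
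\begin{equation}\label{lip}
 \|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|,\qquad |F(y)-\ell_x(y)|\le\tfrac L2\|y-x\|^2 .
\end{equation}
The closedness of the graph of $\partial g$, the subgradient inequality and lower semicontinuity give
\begin{equation}\label{closed}
 z^j\to\overline{z},\ \ \dist(0,\partial F(z^j))\to0\quad\Longrightarrow\quad 0\in\partial F(\overline{z}),\ \ F(z^j)\to F(\overline{z}).
\end{equation}

\subsection{The forward-backward envelope}

For $\gamma>0$, the forward-backward envelope \cite{STP} is $F_\gamma(x):=\min_y\{\ell_x(y)+\frac1{2\gamma}\|y-x\|^2\}$. The minimizer is $z_\gamma(x):=\prox_{\gamma g}(x-\gamma\nabla f(x))$, and strong convexity yields
\begin{equation}\label{gap}
 \|z_\gamma(x)-x\|^2\le2\gamma\,(F(x)-F_\gamma(x))\qquad\forall x\in\dom g .
\end{equation}
We write $z(x):=z_1(x)$ and $\E(x):=F(x)-F_1(x)$.

\begin{lemma}\label{fbe}
Let $B\subset\dom g$ be bounded. Then $z(B)$ is a bounded subset of $\dom g$, and there is $C_B>0$ such that
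\[
 |F(z(x))-F(x)|\le C_B\,\E(x),\qquad \dist^2(0,\partial F(z(x)))\le C_B\,\E(x)\qquad\forall x\in B.
\]
\end{lemma}
\begin{proof}
The set $z(B)$ is bounded because $\prox_g$ is nonexpansive. Let $z=z(x)$. Then $\ell_x(z)=F(x)-\E(x)-\frac12\|z-x\|^2$ and $x-z+\nabla f(z)-\nabla f(x)\in\partial F(z)$. Both bounds now follow from \eqref{gap} and from \eqref{lip} on $B\cup z(B)$.
\end{proof}

\subsection{Kurdyka--{\L}ojasiewicz property}

\begin{definition}
A proper lsc function $h$ has the KL property at $\overline{x}\in\dom\partial h$ if
\[
 \varphi'(h(x)-h(\overline{x}))\dist(0,\partial h(x))\ge1
\]
for all $x$ near $\overline{x}$ with $0<h(x)-h(\overline{x})<\varpi$. Here $\varpi>0$, and $\varphi$ is continuous and concave on $[0,\varpi)$ and $C^1$ on $(0,\varpi)$, with $\varphi(0)=0$ and $\varphi'>0$. The property has exponent $\theta$ if one can take $\varphi(t)=Ct^{1-\theta}$. A KL function (of exponent $\theta$) has the property (with exponent $\theta$) at all points of $\dom\partial h$.
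\end{definition}

The property holds with any exponent at nonstationary points \cite[Lemma 2.1]{ABRS}. We now restate it in terms of $\E$. For $\theta=1/2$ the outcome is a local form of the proximal PL inequality of \cite{KNS}. An exact proximal point is also used to analyze inexact steps in \cite{B21}, and the covering argument follows \cite[Lemma 6]{BST}.

\begin{proposition}\label{klgap}
Let $F$ be a KL function, let $B\subset\dom g$ be bounded, and let $\overline{F}\in\R$. There are $\varpi\in(0,1]$ and a nondecreasing $\chi:(0,\varpi]\to(0,\infty)$ with $\int_0^\varpi\chi^{-1/2}<\infty$ such that
\[
 \E(x)\ge\chi(F(x)-\overline{F})\quad\text{for all }x\in B\text{ with }0<F(x)-\overline{F}\le\varpi .
\]
If $F$ has exponent $\theta\in[1/2,1)$, one can take $\chi(t)=ct^{2\theta}$.
\end{proposition}
\begin{proof}
Consider the inequality
\begin{equation}\label{ukl}
 \varphi'(F(z)-\overline{F})\dist(0,\partial F(z))\ge1\quad\text{whenever }0<F(z)-\overline{F}<2\varpi .
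\end{equation}
It holds near each $\overline{z}\in\cl z(B)$ for suitable $\varphi$ and $\varpi$. If $\overline{z}$ is stationary and $F(\overline{z})=\overline{F}$, this is the KL property. Otherwise \eqref{closed} shows that $\dist(0,\partial F(z))$ is bounded away from $0$ when $z$ is near $\overline{z}$ and $F(z)$ is near $\overline{F}$, so a multiple of $t$, or of $t^{1-\theta}$, serves as $\varphi$. Take a finite subcover, add the functions $\varphi$, and keep the smallest $\varpi$, which we may assume to be at most $1$. Then \eqref{ukl} holds on all of $z(B)$.

Let $x\in B$ and $t:=F(x)-\overline{F}\in(0,\varpi]$. If $C_B\E(x)<t/2$, Lemma~\ref{fbe} gives $t/2\le F(z(x))-\overline{F}\le3t/2$. By \eqref{ukl} and the monotonicity of $\varphi'$, it then gives $C_B\E(x)\ge\varphi'(t/2)^{-2}$. So $\chi(t):=C_B^{-1}\min\{t/2,\varphi'(t/2)^{-2}\}$ has the required properties. For $\varphi(t)=Ct^{1-\theta}$ this function is at least $ct^{2\theta}$.
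\end{proof}

The hypothesis of \cite{ZPL} concerns $\Phi_\gamma(x,y,t):=F_\gamma(x)+\frac{L_f}{2}\|y-x\|^2+t^2$, where $L_f$ is a constant. It implies ours.

\begin{lemma}\label{phi}
Let $f$ be $C^2$ near $\cl(\dom g)$. If $\Phi_\gamma$ is a KL function (of exponent $\theta$), then so is $F$.
\end{lemma}
\begin{proof}
Let $\overline{x}$ be stationary, so that $\Phi_\gamma(\overline{x},\overline{x},0)=F(\overline{x})$. Let $x$ be near $\overline{x}$ and $x^*\in\partial F(x)$. Since $\ell_x(y)\ge F(x)+\langle x^*,y-x\rangle$, the number $t:=(F(x)-F_\gamma(x))^{1/2}$ is at most $\sqrt{\gamma/2}\,\|x^*\|$. We have $\nabla F_\gamma(x)=(\gamma^{-1}\I-\nabla^2f(x))(x-z_\gamma(x))$; see \cite[Lemma 1]{ZPL}. With \eqref{gap}, this gives
\[
 \Phi_\gamma(x,x,t)=F(x),\qquad\|\nabla\Phi_\gamma(x,x,t)\|\le C\|x^*\| .
\]
If $\|x^*\|$ is below a fixed small threshold, $(x,x,t)$ lies in the KL neighborhood of $(\overline{x},\overline{x},0)$. Then $C\varphi'(F(x)-F(\overline{x}))\|x^*\|\ge1$ for small positive $F(x)-F(\overline{x})$. Above the threshold the same holds with a larger $C$, because $\varphi'$ is bounded away from zero near $0$.
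\end{proof}

\section{Line-search based VMiPG method}

The tests in \cite{ZPL} are calibrated to $\underline{\mu}$. When no such constant is available, we use the relative tests of \cite{B16,B17}, which make sense for every positive definite metric.

\begin{algo}[line-search based VMiPG method]\label{alg}
Choose $\beta,\sigma\in(0,1)$, $\tau\ge0$ and $x^0\in\dom g$. For $k=0,1,2,\ldots$, stop if $x^k$ is stationary, and otherwise do the following.
\begin{enumerate}
\item Choose $\G_k\succ0$ and find $y^k$ with
\begin{equation}\label{inexact}
 D_k:=\Theta_k(x^k)-\Theta_k(y^k)>0,\qquad\Theta_k(y^k)-\Theta_k(\overline{x}^k)\le\tau D_k .
\end{equation}
\item With $d^k=y^k-x^k$, let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ such that
\begin{equation}\label{armijo}
 F(x^k)-F(x^k+\alpha d^k)\ge\sigma\alpha D_k .
\end{equation}
\item Set $x^{k+1}:=x^k+\alpha_kd^k$.
\end{enumerate}
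\end{algo}

\begin{remark}\label{zplrem}
{\bf(a)} The algorithm is well defined. If $x^k$ is not stationary, $y^k=\overline{x}^k$ satisfies \eqref{inexact}. By convexity of $\ell_{x^k}$, the left side of \eqref{armijo} is at least $\alpha D_k-o(\alpha)$, so the search ends. A \emph{run} is an infinite sequence of iterates.

\noindent{\bf(b)} We also cover Algorithm~1 of \cite{ZPL} as it stands, and call it the \emph{ZPL variant}. It requires $\G_k\succeq\underline{\mu}\I$. It replaces $\tau D_k$ in \eqref{inexact} by $\varepsilon_k\|d^k\|^2$, with $\{\varepsilon_k\}$ bounded. It replaces $D_k$ in \eqref{armijo} by $\|d^k\|^2$, with $\sigma<\frac12\min\{1,\underline{\mu}\}$. Finally, it moves to $y^k$ if that point has a smaller objective value than the accepted trial point. In this event we reset $\alpha_k:=1$, so that $x^{k+1}=x^k+\alpha_kd^k$ always holds.
\end{remark}

\begin{proposition}\label{basic}
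Let $\{x^k\}$ be a bounded run of Algorithm~\ref{alg} or of the ZPL variant, with metrics obeying \eqref{env}. Put $\delta_k:=F(x^k)-F(x^{k+1})>0$. Then, for all $k$,
\[
 {\rm(i)}\ \ \alpha_k\ge c\min\{1,m_k\},\qquad
 {\rm(ii)}\ \ \delta_k\ge c\,\frac{\alpha_k}{M_k}\,\E(x^k),\qquad
 {\rm(iii)}\ \ \|x^{k+1}-x^k\|^2\le C\,\frac{\alpha_k}{m_k}\,\delta_k .
\]
\end{proposition}
\begin{proof}
Let $\overline{D}_k:=\Theta_k(x^k)-\Theta_k(\overline{x}^k)$ and $\widetilde{D}_k:=\ell_{x^k}(x^k)-\ell_{x^k}(y^k)=D_k+\frac12\|d^k\|^2_{\G_k}$. If $\alpha\in[0,1]$ and \eqref{lip} applies to $x^k$ and $x^k+\alpha d^k$, convexity of $\ell_{x^k}$ gives
\begin{equation}\label{desc}
 F(x^k)-F(x^k+\alpha d^k)\ge\alpha\widetilde{D}_k-\tfrac L2\alpha^2\|d^k\|^2 .
\end{equation}
We first prove (i) together with
\begin{equation}\label{dD}
 \delta_k\ge c\,\alpha_k\overline{D}_k .
\end{equation}

For Algorithm~\ref{alg}, \eqref{dD} follows from \eqref{armijo} and $\overline{D}_k\le(1+\tau)D_k$. If $\alpha_k<1$, the last rejected point is $x^k+(x^{k+1}-x^k)/\beta\in\dom g$. These points form a bounded set even if the $y^k$ do not. Thus \eqref{desc} holds at $\alpha=\alpha_k/\beta$ with $L$ independent of $k$, and rejection forces $L\alpha_k/\beta>m_k$. This proves (i).

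For the ZPL variant, $\frac12\underline{\mu}\|d^k\|^2\le\widetilde{D}_k\le C(1+\|d^k\|)$, since $F(x^k)\le F(x^0)$ and $g$ has an affine minorant. So $\{y^k\}$ is bounded, and \eqref{desc} holds for all $\alpha\in[0,1]$ with one $L$. The accepted trial step $\alpha$ is therefore at least $\min\{1,\beta(\underline{\mu}-2\sigma)/L\}$, which gives (i). Combining $\delta_k\ge\sigma\alpha\|d^k\|^2$ with \eqref{desc} yields $\alpha\widetilde{D}_k\le(1+L/(2\sigma))\delta_k$. Since $\overline{D}_k\le(1+2\varepsilon_k/\underline{\mu})\widetilde{D}_k$, we obtain \eqref{dD}.

For (ii), let $z=z(x^k)$ and evaluate $\Theta_k$ at $x^k+(z-x^k)/M_k$. As $M_k\ge1$, convexity gives
\[
 \overline{D}_k\ge\frac{\ell_{x^k}(x^k)-\ell_{x^k}(z)}{M_k}-\frac{\|z-x^k\|^2}{2M_k}=\frac{\E(x^k)}{M_k}.
\]
For (iii), strong convexity and $\Theta_k(y^k)<\Theta_k(x^k)$ show that $\|x^k-\overline{x}^k\|_{\G_k}^2$ and $\|y^k-\overline{x}^k\|_{\G_k}^2$ are at most $2\overline{D}_k$. Hence $m_k\|d^k\|^2\le8\overline{D}_k$. Both claims now follow from \eqref{dD}.
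\end{proof}

\section{Convergence analysis of Algorithm \ref{alg}}

The standard KL argument bounds each step by a telescoping term. Here it would lose a factor $\sqrt{M_k/m_k}$, which may be unbounded. We group the iterations by objective value and apply the Cauchy--Schwarz inequality to each group. Deducing finite length from a decay rate of the values is a known device; see, for example, \cite{CM}.

\begin{theorem}\label{suff}
Let $\{x^k\}$ be a bounded run of Algorithm~\ref{alg} or of the ZPL variant, with metrics obeying \eqref{env}. Suppose that one of the following holds:
\begin{description}
\item[(a)] $F$ is a KL function, $S_k\to\infty$ and $T(t)=O(t)$;
\item[(b)] $F$ is a KL function of exponent $\theta\in[1/2,1)$ and \eqref{C} holds.
\end{description}
Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a stationary point $\overline{x}$. In case {\rm(b)}, for all large $k$,
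\begin{equation}\label{rate}
 \|x^k-\overline{x}\|\le
 \begin{cases}
 C\exp(-cS_k)&\text{if }\theta=1/2,\\[1mm]
 \displaystyle C\int_{S_k}^\infty\sqrt{T(t)}\,t^{-1-\nu}\,dt&\text{if }\theta\in(1/2,1).
 \end{cases}
\end{equation}
\end{theorem}
\begin{proof}
The function $F$ is bounded below on bounded sets, so $F(x^k)$ decreases strictly to a finite $\overline{F}$. Take $\varpi$ and $\chi$ from Proposition~\ref{klgap} with $B=\{x^k\}$. Fix $n_0\ge1$ with $4^{-n_0}\le\varpi$, and for $n\ge n_0$ put
\[
 I_n:=\{k\mid4^{-n-1}<F(x^k)-\overline{F}\le4^{-n}\},\qquad l_n:=4^{-n}/\chi(4^{-n-1}).
\]
The sets $I_n$ are consecutive finite intervals, possibly empty, that cover all large $k$. Also $\sum_{k\in I_n}\delta_k\le4^{-n}$. Proposition~\ref{basic}(ii) gives $\sum_{k\in I_n}\alpha_k/M_k\le Cl_n$, and Proposition~\ref{basic}(i) gives $s_k\le C\alpha_k/M_k$. Hence there is $C_1\ge1$ such that any numbers
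\begin{equation}\label{tn}
 t_n\ge C_1\Big(1+\sum_{i=n_0}^nl_i\Big)
\end{equation}
satisfy
\begin{equation}\label{clock}
 S_k\le t_n\quad\forall k\in I_n,\qquad\sum_{k\in I_n}\frac{\alpha_k}{M_k}\le t_n .
\end{equation}
So the weights $\xi_k=\alpha_k$ on $I_n$ and $\xi_k=0$ elsewhere are feasible in \eqref{Tdef} for $t=t_n$. By Proposition~\ref{basic}(iii),
\begin{equation}\label{block}
 \sum_{k\in I_n}\|x^{k+1}-x^k\|\le C\Big(\sum_{k\in I_n}\frac{\alpha_k}{m_k}\Big)^{1/2}\Big(\sum_{k\in I_n}\delta_k\Big)^{1/2}\le C\,2^{-n}\sqrt{T(t_n)} .
\end{equation}

In case (a), take equality in \eqref{tn}. Subadditivity of the square root and monotonicity of $\chi$ give
\[
 \sum_n2^{-n}\sqrt{t_n}\le C+C\sum_i2^{-i}\sqrt{l_i}=C+C\sum_i\frac{4^{-i}}{\sqrt{\chi(4^{-i-1})}}\le C+C\int_0^\varpi\chi^{-1/2}<\infty .
\]
As $T(t)=O(t)$, the length is finite.

In case (b) with $\theta=1/2$, $l_n$ is constant and we take $t_n=C_2n$ with $C_2$ large. By \eqref{C}, $T(t_n)\le C2^n$. For $k\in I_n$, \eqref{block} and \eqref{clock} give
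\[
 \sum_{j\ge k}\|x^{j+1}-x^j\|\le C2^{-n/2}\le C2^{-S_k/(2C_2)} .
\]

In case (b) with $\theta>1/2$, $l_n$ is a constant multiple of $2^{n/\nu}$ and we take $t_n=C_22^{n/\nu}$. Since $T$ is nondecreasing, the right side of \eqref{block} is at most $C\int_{t_n}^{t_{n+1}}\sqrt{T(t)}\,t^{-1-\nu}dt$. For large $k\in I_n$, summing and using $t_n\ge S_k$ bounds $\sum_{j\ge k}\|x^{j+1}-x^j\|$ by the right side of \eqref{rate}.

In all cases $x^k$ converges to some $\overline{x}$, and \eqref{rate} holds in case (b). Finally, $\sum_ks_k\E(x^k)\le C\sum_k\delta_k<\infty$ while $\sum_ks_k=\infty$. So $\E(x^k)\to0$ along a subsequence. Along it, $z(x^k)\to\overline{x}$ by \eqref{gap}, and $\dist(0,\partial F(z(x^k)))\to0$ by Lemma~\ref{fbe}. By \eqref{closed}, $\overline{x}$ is stationary.
\end{proof}

\begin{remark}
Under \eqref{unif} we have $S_k\asymp k$ and $T(t)=O(t)$. Then \eqref{rate} is R-linear for $\theta=1/2$, and of order $k^{1/2-\nu}=k^{-(1-\theta)/(2\theta-1)}$ otherwise. By Lemma~\ref{phi}, Theorem~\ref{suff} thus contains \cite[Theorems 1 and 2]{ZPL}. It does not need $f\in C^2$, continuity of $g$ on its domain, or the restriction $\varepsilon_k\le\underline{\mu}/10$ used there. The spectral conditions of \cite{FGP} also give $S_k\to\infty$ and $T(t)=O(t)$, because they imply $s_k\asymp1/M_k$ and $1/m_{k+1}\le Cs_k$.
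\end{remark}

\section{Necessity of the criterion}

\subsection{A test problem}

Fix $\theta\in[1/2,1)$, $\beta\in(0,1)$ and $\epsilon\in(0,1/4]$, and put
\[
 q:=\frac1{1-\theta}\ge2,\qquad\overline{\pi}:=1-2^{-1/(q-1)},\qquad\eta:=\min\Big\{1,\frac{(q-2)\overline{\pi}}2\Big\},\qquad C_0:=\frac{4q}{\beta}.
\]
For $q>2$ we have $(q-1)/(q-2)=\nu+1/2$. Given $\lambda\in(0,\overline{\pi}/6]$, define
\begin{equation}\label{test}
 F(x):=\frac\lambda q|v|^q+\frac{\dist^2(w,\R^2_+)}{\epsilon^2(1-\beta)^2},\qquad x=(u,v,w)\in\R\times\R\times\R^2 .
\end{equation}
This function is convex, has minimum value $0$, and has a locally Lipschitz gradient. If $P$ and $Q$ denote its two terms, then $\|\nabla F\|^2\ge c(P^{2\theta}+Q)\ge cF^{2\theta}$ wherever $F\le1$. So $F$ is a KL function of exponent $\theta$. Let $\e$ be the unit vector of the $v$-axis.

In our runs, $v$ carries the objective value and $u$ is free to wander. The variable $w$ controls the line-search. When $w$ jumps from one edge of the quadrant to the other, every longer trial step leaves the quadrant and is rejected.

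\begin{proposition}\label{steer}
Let $m_k>0$, $\omega_k>0$ and $\ha_k\in[\min\{1,m_k\},1]$, and put $A_k:=\sum_{j<k}\ha_j\omega_j$. Suppose that $\omega_k\le2$ if $\ha_k<1$, and $\omega_k\le3+\eta A_k$ if $\ha_k=1$. Then there are $\alpha_k\in\{1,\beta,\beta^2,\ldots\}$, $v_k\in(0,1]$ and a bounded sequence $\{w^k\}\subset\R^2_+$ such that
\begin{equation}\label{vlow}
 v_k\ge\begin{cases}\exp(-C_0\lambda(1+A_k))&\text{if }q=2,\\ [C_0(1+A_k)]^{-1/(q-2)}&\text{if }q>2,\end{cases}
\end{equation}
and the following holds with $p_k:=\lambda v_k^{q-1}$. Let $\{u_k\}$ be any sequence with
\begin{equation}\label{allow}
 |u_{k+1}-u_k|\le\epsilon\,p_k\ha_k\sqrt{\omega_k/m_k},
\end{equation}
and set $x^k:=(u_k,v_k,w^k)$ and $d^k:=(x^{k+1}-x^k)/\alpha_k$. Then $\nabla F(x^k)=p_k\e$, and
\begin{description}
\item[(i)] $d^k=-p_k(\omega_k\e+\zeta^k)$ with $\zeta^k\perp\e$ and $\|\zeta^k\|^2\le4\epsilon^2\omega_k/m_k$, where $\zeta^k=0$ if $\ha_k=1$ and $u_{k+1}=u_k$;
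\item[(ii)] $F(x^k)-F(x^{k+1})\ge\frac12\alpha_k\omega_kp_k^2$;
\item[(iii)] if $\alpha_k<1$, then $F(x^k+\alpha d^k)\ge F(x^k)$ for all $\alpha\ge\alpha_k/\beta$.
\end{description}
\end{proposition}
\begin{proof}
{\bf Step 1: the step-sizes.} Put $(\underline{h}_k,h_k):=(\ha_k\omega_k,\omega_k)$ if $\ha_k<1$, and $(\underline{h}_k,h_k):=(0,0)$ otherwise. Lemma~\ref{profile} in the appendix provides $R_k\in[\underline{h}_k,2]$ with
\begin{equation}\label{R}
 |R_{k+1}-R_k|\le\min\{R_k,h_k\},\qquad\sum_{j<k}\min\{R_j,h_j\}\le2+2\sum_{j<k}\underline{h}_j .
\end{equation}
If $\ha_k=1$, let $\alpha_k:=1$. Otherwise let $\alpha_k$ be the smallest element of $\{1,\beta,\ldots\}$ that is at least $\min\{1,R_k/\omega_k\}$, so that $\alpha_k\omega_k\le\min\{R_k,h_k\}/\beta$. In both cases $\alpha_k\ge\ha_k$. With $W_k:=\sum_{j<k}\alpha_j\omega_j$ we get
\begin{equation}\label{W}
 A_k\le W_k\le\tfrac2\beta(1+A_k),\qquad\alpha_k\omega_k\le3+\eta W_k .
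\end{equation}
Call $k$ \emph{blocked} if $\alpha_k<1$. For such $k$ we have $R_k\le\alpha_k\omega_k\le R_k/\beta$.

{\bf Step 2: the variable $v$.} Let $v_0:=1$ and
\[
 v_{k+1}:=v_k-\alpha_k\omega_kp_k=(1-\pi_k)v_k,\qquad\pi_k:=\lambda\alpha_k\omega_kv_k^{q-2}.
\]
We claim that $v_k>0$ and $v_k^{2-q}\ge1+(q-2)\lambda W_k$ for all $k$. This holds for $k=0$. If it holds for $k$, then \eqref{W} gives $\pi_k\le3\lambda+\overline{\pi}/2\le\overline{\pi}$. So $v_{k+1}>0$ and $(1-\pi_k)^{q-1}\ge1/2$. The mean value theorem for $\pi\mapsto(1-\pi)^{2-q}$ now yields
\[
 (q-2)\lambda\alpha_k\omega_k\le v_{k+1}^{2-q}-v_k^{2-q}\le2(q-2)\lambda\alpha_k\omega_k .
\]
The left inequality completes the induction. For $q>2$, the right inequality and \eqref{W} give \eqref{vlow}. For $q=2$ we have $\pi_k\le1/2$, hence $v_k\ge\exp(-2\lambda W_k)$, and \eqref{vlow} follows again. Note also that $p_k/2\le p_{k+1}\le p_k$.

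{\bf Step 3: the variable $w$.} Let $j(k)$ be the first blocked index that is at least $k$. Put $r_k:=\epsilon p_{j(k)}\sqrt{R_k}\le1$, with $r_k:=0$ if there is no such index. Let $w^k$ be $(r_k,0)$ or $(0,r_k)$, where the axis is changed between $k$ and $k+1$ exactly when $k$ is blocked. By \eqref{R},
\[
 \|w^{k+1}-w^k\|^2=
 \begin{cases}
 r_k^2+r_{k+1}^2\le3\epsilon^2p_k^2R_k&\text{if $k$ is blocked},\\
 (r_{k+1}-r_k)^2\le\epsilon^2p_k^2h_k&\text{otherwise}.
 \end{cases}
\]
The second line uses $j(k+1)=j(k)$ and $(\sqrt{R}-\sqrt{R'})^2\le|R-R'|$. Thus $w^{k+1}=w^k$ if $\ha_k=1$. If $\ha_k<1$, then $m_k\le\ha_k\le\alpha_k$, and so
\[
 \|w^{k+1}-w^k\|^2\le3\epsilon^2p_k^2\alpha_k\omega_k\le3\epsilon^2p_k^2\alpha_k^2\omega_k/m_k .
\]
Together with \eqref{allow}, this proves (i).

{\bf Step 4: the trial points.} The second term of \eqref{test} and its gradient vanish at every $x^k$. By convexity, $F(x^k)-F(x^{k+1})\ge p_{k+1}(v_k-v_{k+1})$, which gives (ii). Now let $k$ be blocked and $\alpha=t\alpha_k$ with $t\ge1/\beta$. One $w$-coordinate of $x^k+\alpha d^k$ equals $-(t-1)r_k$. Moreover $t-1\ge(1-\beta)t$ and $r_k^2\ge\epsilon^2\beta\alpha_k\omega_kp_k^2$. Using convexity of the first term of \eqref{test}, we obtain
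\[
 F(x^k+\alpha d^k)-F(x^k)\ge(-t+\beta t^2)\,\alpha_k\omega_kp_k^2\ge0 .
\]
This is (iii).
\end{proof}

\subsection{The exact criterion}

Fix sequences $m_k,M_k$ as in \eqref{env}. Call $k$ \emph{wide} if $M_k\ge4m_k$. For wide $k$ we have $2s_k\le2/M_k\le1/(2m_k)$. For the other indices $m_k>1/4$, so $s_k\le1/M_k\le4s_k$.

\begin{lemma}\label{runs}
Let $f=F$ be given by \eqref{test} with $\epsilon=1/4$, and let $g=0$. Choose $c_k\in[2s_k,1/(2m_k)]$ for wide $k$, and put $c_k:=1/M_k$ otherwise. Suppose that $c_k\le3+\eta S_k$ for all $k$, and let $A_k:=\sum_{j<k}c_j$. Then there are $v_k\in(0,1]$ satisfying \eqref{vlow} and a bounded sequence $\{w^k\}$ with the following property, where $p_k=\lambda v_k^{q-1}$. Whenever
\[
 |u_{k+1}-u_k|\le U_k:=\begin{cases}\frac14p_k\sqrt{\min\{1,c_kM_k/2\}\,c_k/m_k}&\text{if $k$ is wide},\\0&\text{otherwise},\end{cases}
\]
the points $x^k=(u_k,v_k,w^k)$ form a run of Algorithm~\ref{alg} with $y^k=\overline{x}^k$ and with metrics obeying \eqref{env}. If $\inf_km_k\ge\underline{\mu}$, they also form a run of the ZPL variant.
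\end{lemma}
\begin{proof}
For wide $k$ put $\omega_k:=\max\{c_k,2/M_k\}$ and $\ha_k:=c_k/\omega_k=\min\{1,c_kM_k/2\}$. Otherwise put $\omega_k:=1/M_k$ and $\ha_k:=1$. Since $A_k\ge S_k$, Proposition~\ref{steer} applies, and the bound on $u_{k+1}-u_k$ implies \eqref{allow}.

If $k$ is not wide, then $\zeta^k=0$ and we take $\G_k:=M_k\I$. If $k$ is wide, then $2/M_k\le\omega_k\le1/(2m_k)$, and we define
\[
 \G_k^{-1}:=\frac1{M_k}\I+\frac{n^k(n^k)^\top}{\omega_k-1/M_k},\qquad n^k:=\Big(\omega_k-\frac1{M_k}\Big)\e+\zeta^k .
\]
The smallest eigenvalue of $\G_k^{-1}$ is $1/M_k$. The largest is
\[
 \omega_k+\frac{\|\zeta^k\|^2}{\omega_k-1/M_k}\le\frac1{2m_k}+\frac{\omega_k/(4m_k)}{\omega_k/2}=\frac1{m_k}.
\]
So \eqref{env} holds. In both cases $\G_k^{-1}\e=\omega_k\e+\zeta^k$. Hence $x^k+d^k=\overline{x}^k$ and $D_k=\frac12\omega_kp_k^2=\frac12\|d^k\|_{\G_k}^2$.

By Proposition~\ref{steer}(ii), the step $\alpha_k$ passes the line-search test of either method. By Proposition~\ref{steer}(iii), all earlier trial steps fail, and the ZPL variant never prefers $y^k$ to the accepted point.
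\end{proof}

We refer to $c_k=2s_k$ at all wide indices as the \emph{basic choice}. It satisfies the hypotheses of Lemma~\ref{runs} and gives $A_k\le4S_k$.

\begin{theorem}\label{exact}
Fix $\theta\in[1/2,1)$, the parameters of Algorithm~\ref{alg}, and sequences $0<m_k\le M_k$ with $M_k\ge1$. The following are equivalent.
\begin{description}
\item[(a)] Condition \eqref{C} holds.
\item[(b)] For every problem \eqref{prob} satisfying Assumption~\ref{ass} in which $F$ is a KL function of exponent $\theta$, every bounded run with metrics obeying \eqref{env} converges to a stationary point.
\item[(c)] Statement {\rm(b)} holds when restricted to $\X=\R^4$, convex $f$, $g=0$ and $y^k=\overline{x}^k$.
\end{description}
If $\inf_km_k\ge\underline{\mu}$, the same equivalence holds for the ZPL variant.
\end{theorem}
\begin{proof}
Theorem~\ref{suff} shows that (a) implies (b), and (b) implies (c). Suppose that \eqref{C} fails. We use Lemma~\ref{runs} to contradict (c).

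If $\{S_k\}$ is bounded, take the basic choice and $u_k=0$. By \eqref{vlow}, $\inf_kv_k>0$, so no cluster point is stationary.

Now let $S_k\to\infty$. It suffices to choose $c_k$ and $\lambda$ so that $\sum_kU_k=\infty$. We can then move $u_k$ back and forth in $[0,1]$, reaching each endpoint infinitely often, and the resulting bounded run diverges.

Consider numbers $t_{-1}=-1$, $t_0=1$, $t_n\ge2t_{n-1}$ and $0<l_n\le\max\{1,\eta t_{n-1}\}$, to be specified below. For $n\ge0$ let $J_n:=\{k\mid t_{n-1}<S_k\le t_n\}$ and
\[
 K_n:=\max\Big\{\sum_{k\in J_n}\frac{\xi_k}{m_k}\ \Big|\ 0\le\xi_k\le1,\ \sum_{k\in J_n}\frac{\xi_k}{M_k}\le t_n\Big\}.
\]
Fix maximizing weights $\xi_k$, and let $\mathcal N:=\{n\mid K_n\ge8t_n\}$. For wide $k\in J_n$ with $n\in\mathcal N$, set
\[
 c_k:=\max\Big\{2s_k,\ \frac{2\xi_k}{M_k},\ \frac{l_n\xi_k}{K_nm_k}\Big\}.
\]
At the remaining wide indices set $c_k:=2s_k$. Since $l_n\le t_n\le K_n/8$ for $n\in\mathcal N$, we have $c_k\le1/(2m_k)$ at all wide indices. Since $\xi_k/m_k\le K_n$, we have $c_k\le\max\{2,l_n\}\le3+\eta S_k$ on $J_n$. So Lemma~\ref{runs} applies, and
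\begin{equation}\label{A10}
 A_k\le4S_k+\sum_{i=0}^n(2t_i+l_i)\le10\,t_n\qquad\forall k\in J_n .
\end{equation}
Let $n\in\mathcal N$. The indices that are not wide contribute at most $4t_n\le K_n/2$ to $K_n$. At wide $k\in J_n$ we have $\min\{1,c_kM_k/2\}\ge\xi_k$, and hence $U_k\ge\frac14p_k(\xi_k/m_k)\sqrt{l_n/K_n}$. Therefore
\begin{equation}\label{gain}
 \sum_{k\in J_n}U_k\ge\tfrac18\sqrt{l_nK_n}\,\min_{k\in J_n}p_k\qquad\forall n\in\mathcal N .
\end{equation}

\noindent{\bf Case 1: $\theta>1/2$.} Take $t_n=2^n$, $l_n=\eta2^{n-1}$ and $\lambda=\overline{\pi}/6$. If $\xi'$ is feasible for $T(2^n)$ and $i\le n$, then the restriction of $2^{i-n}\xi'$ to $J_i$ is feasible for $K_i$. So $T(2^n)\le\sum_{i\le n}2^{n-i}K_i$. The integral in \eqref{C} diverges, $T$ is nondecreasing and $\nu>1/2$. Hence
\[
 \infty=\sum_n2^{-\nu n}\sqrt{T(2^n)}\le\sum_i2^{-i/2}\sqrt{K_i}\sum_{n\ge i}2^{(1/2-\nu)n}\le C\sum_i2^{-\nu i}\sqrt{K_i}.
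\]
The terms with $i\notin\mathcal N$ have a finite sum, again because $\nu>1/2$. By \eqref{vlow} and \eqref{A10}, $p_k\ge c\,2^{-(\nu+1/2)n}$ on $J_n$. Now \eqref{gain} gives $\sum_kU_k\ge c\sum_{n\in\mathcal N}2^{-\nu n}\sqrt{K_n}=\infty$.

\noindent{\bf Case 2: $\theta=1/2$.} There is $\kappa>0$ with $T(t)\ge2\exp(\kappa t)$ for arbitrarily large $t$. Take $l_n=1$. For $n\ge1$ choose $t_n\ge2t_{n-1}$ recursively so that
\[
 \tfrac12T(t_n)\ge\exp(\kappa t_n)\ge\max\Big\{8t_n,\sum_{k:\,S_k\le t_{n-1}}\frac1{m_k}\Big\}.
\]
Restricting optimal weights for $T(t_n)$ to $J_n$ shows that $K_n\ge\exp(\kappa t_n)$, so $n\in\mathcal N$. By \eqref{vlow} and \eqref{A10}, $p_k\ge\lambda\exp(-11C_0\lambda t_n)$ on $J_n$. Choose $\lambda\le\overline{\pi}/6$ with $11C_0\lambda\le\kappa/2$. Then the right side of \eqref{gain} is at least $\lambda/8$ for all $n\ge1$, and $\sum_kU_k=\infty$.
\end{proof}

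\subsection{Three special cases}

We say that \emph{convergence is guaranteed} when statement (b) of Theorem~\ref{exact} holds for the metrics under consideration.

\begin{corollary}\label{power}
Let $m_k=(k+1)^{-a}$ and $M_k=(k+1)^b$ with $a,b\ge0$, and put $\rho:=a+b$. Convergence is guaranteed for the exponent $\theta$ if and only if $\rho<2(1-\theta)$. In that case, for all large $k$,
\[
 \|x^k-\overline{x}\|\le\begin{cases}C\exp(-ck^{1-\rho})&\text{if }\theta=1/2,\\ Ck^{-\frac{2(1-\theta)-\rho}{4\theta-2}}&\text{if }\theta\in(1/2,1).\end{cases}
\]
Some bounded run with exact subproblem solutions satisfies the reverse inequality with other positive constants.
\end{corollary}
\begin{proof}
Here $s_k=(k+1)^{-\rho}$, so $\{S_k\}$ is bounded if $\rho>1$. For $\rho\le1$, let $N(t)$ be the number of indices with $S_k\le t$. The weights $\xi_k=m_k/2$ are feasible in \eqref{Tdef}, and $M_k/m_k\le N(t)^\rho$ at these indices. Thus
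\[
 N(t)/2\le T(t)\le tN(t)^\rho .
\]
If $\rho=1$, then $N(t)\ge\exp(t-1)$ and \eqref{C} fails. If $\rho<1$, then $S_k\asymp k^{1-\rho}$ and $T(t)\asymp t^{1/(1-\rho)}$. The threshold and the upper bounds follow from Theorems~\ref{exact} and~\ref{suff}.

For the lower bounds take the basic choice. Stationary points of \eqref{test} have $v=0$, so \eqref{vlow} and $u_k=0$ suffice when $\theta=1/2$ or $\rho=0$. Otherwise all large $k$ are wide, and
\[
 U_k=\tfrac14p_k\sqrt{2s_k}\ge ck^{-(1-\rho)(\nu+1/2)-\rho/2}=ck^{-1-\varrho},\qquad\varrho:=\frac{2(1-\theta)-\rho}{4\theta-2}>0 .
\]
Increase $u_k$ by $ck^{-1-\varrho}$ at each large $k$. The run is bounded, and its distance to its limit is at least a constant times $k^{-\varrho}$.
\end{proof}

\begin{corollary}\label{linear}
Let $\theta=1/2$. Convergence is guaranteed, with an R-linear rate for every bounded run, if and only if
\[
 \liminf_{k\to\infty}\frac1k\sum_{j<k}\frac{\min\{1,m_j\}}{M_j}>0\qquad\text{and}\qquad\liminf_{k\to\infty}m_k^{1/k}\ge1 .
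\]
\end{corollary}
\begin{proof}
If both conditions hold, then $S_k\ge ck$ and $T(t)\le\sum_{k\le t/c}1/m_k\le\exp(o(t))$. So \eqref{rate} is R-linear. Conversely, the basic choice with $u_k=0$ gives a run with $\|x^k-\overline{x}\|\ge v_k\ge\exp(-C(1+S_k))$, which forces the first condition. Since $S_k\le k$ and $M_k\ge1$, we have $1/m_k\le T(k)$ for $k\ge1$. Theorem~\ref{exact} gives $\log T(k)=o(k)$, and the second condition follows.
\end{proof}

For example, suppose that every hundredth metric satisfies \eqref{unif}. The others may then have eigenvalues as small as $\exp(-\sqrt k)$ and arbitrarily large ones, and the rate remains R-linear.

Theorem~\ref{exact} uses the normalization $M_k\ge1$. One might hope that metrics tending to zero are harmless when their condition numbers stay bounded, as they are for $g=0$ by \cite{AMA}. The last result shows that they are not.

\begin{corollary}\label{scalar}
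Let $\tau>0$ and $\G_k=(k+1)^{-a}\I$ with $a\ge0$. Convergence of Algorithm~\ref{alg} is guaranteed for the exponent $\theta$ if and only if $a<2(1-\theta)$.
\end{corollary}
\begin{proof}
Sufficiency is Corollary~\ref{power} with $b=0$. Let $a\ge2(1-\theta)$. Choose $\epsilon\in(0,1/4]$ with $4\epsilon^2\le\tau/(1+\tau)$, and split \eqref{test} as $g(x)=v^2/2$ and $f=F-g$. Apply Proposition~\ref{steer} with $m_k=\ha_k=(k+1)^{-a}$ and $\omega_k=1/(1+m_k)$. For this splitting,
\[
 \Theta_k(x^k+d)-\Theta_k(x^k)=p_k\langle\e,d\rangle+\tfrac12\langle\e,d\rangle^2+\tfrac12m_k\|d\|^2 .
\]
The minimum is $-\overline{D}_k=-\frac12\omega_kp_k^2$, attained at $d=-p_k\omega_k\e$. At $y^k=x^k+d^k$ the error is $\frac12m_kp_k^2\|\zeta^k\|^2\le4\epsilon^2\overline{D}_k$. So \eqref{inexact} holds. As $D_k\le\overline{D}_k$, parts (ii) and (iii) of Proposition~\ref{steer} show that $\{x^k\}$ is a run.

If $a>1$, then $\{A_k\}$ is bounded and $\inf_kv_k>0$. With $u_k=0$ we get a bounded run without stationary cluster points. If $a\le1$, the right side of \eqref{allow} is at least $cp_kk^{-a/2}$ for $k\ge1$, and we claim that this is at least $c/k$. For $a<1$ we have $\theta>1/2$ and $(1-a)\nu\le1/2$, and \eqref{vlow} gives $p_kk^{-a/2}\ge ck^{-1/2-(1-a)\nu}$. For $a=1$ we have $A_k\le1+\log k$, and \eqref{vlow} gives $p_k\ge ck^{-1/2}$ when $\lambda$ is small. Hence $u_k\in[0,1]$ can be made to reach $0$ and $1$ infinitely often.
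\end{proof}

\section{Conclusions}

For each KL exponent $\theta\in[1/2,1)$, condition \eqref{C} describes exactly which spectral bounds \eqref{env} force all bounded runs of the line-search based VMiPG method to converge to stationary points. It replaces the uniform lower and upper bounds of \cite{ZPL} and comes with a rate, which is optimal for power-law bounds. Boundedness of the iterates remains an assumption, as in \cite{ZPL}. For KL functions without an exponent we proved only a sufficient condition. The counterexample for scalar metrics uses an arbitrarily small positive tolerance $\tau$, and we do not know the threshold for those metrics when $\tau=0$.

\section*{Appendix}

\begin{alemma}\label{profile}
Let $0\le\underline{h}_k\le h_k\le2$ for all $k$. Then there are $R_k\in[\underline{h}_k,2]$ satisfying \eqref{R}.
\end{alemma}
\begin{proof}
The map $\Psi_k(R):=R+\min\{R,h_k\}$ is an increasing homeomorphism of $[0,\infty)$ with $\Psi_k(R)\ge R$. Define
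\[
 R_k:=\sup_{j\ge k}\ \Psi_k^{-1}\circ\cdots\circ\Psi_{j-1}^{-1}(\underline{h}_j),
\]
where the term with $j=k$ is $\underline{h}_k$. Then $R_k\in[\underline{h}_k,2]$ and $R_k=\max\{\underline{h}_k,\Psi_k^{-1}(R_{k+1})\}$.

If the second entry attains the maximum, then $R_{k+1}-R_k=\min\{R_k,h_k\}$. Otherwise $R_k=\underline{h}_k=\min\{R_k,h_k\}$ and $0\le R_{k+1}\le\Psi_k(\underline{h}_k)=2\underline{h}_k$. In both cases
\[
 |R_{k+1}-R_k|\le\min\{R_k,h_k\}\le R_{k+1}-R_k+2\underline{h}_k .
\]
The left inequality is the first claim in \eqref{R}. Summing the right inequality gives the second.
\end{proof}

\end{document}
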